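# Slightly Out of Tune: A Sharp Limit for Lipschitz SDE Models of SGD

Claude

*Autonomous unpublished manuscript*

### Total variation bounds on GLMs and multi-index models with Gaussian data

**Abstract.** Collins-Woodfin, Paquette, Paquette and Seroussi showed that streaming stochastic gradient descent (SGD) on a Gaussian multi-index model has the same quadratic statistics, as the dimension $d$ grows, as an SDE called homogenized SGD. We determine how far this agreement can be strengthened. Record $m$ iterates, $hd$ steps apart, with $m$ and a small $h$ fixed. For a constant learning rate and a nondegenerate learning curve, every SDE with dimension-free Lipschitz coefficients and noise of operator norm $O(d^{-1/2})$ satisfies
$$1-\mathrm{TV}(\text{SGD},\text{SDE})\le \big(C\,(h\log\tfrac1h)^{\nu/2}\big)^m+o(1).$$
Here $\nu$ is the affine dimension of the set of values of $\nabla f\,\nabla f^\top$, where $f$ is the loss. Under a nondegeneracy condition on $f$, homogenized SGD attains this bound up to the value of $C$. The condition holds for logistic regression, Lipschitz phase retrieval and noisy ReLU regression. It also makes SGD, homogenized SGD and an explicit Gaussian process mutually contiguous at any fixed finite set of times. Some condition is needed: for noiseless least squares at the stability threshold, one iterate separates SGD from homogenized SGD with probability tending to one.

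## 1 Introduction

A stochastic optimization algorithm is often studied by replacing it with a stochastic differential equation (SDE). The replacement is judged by the class of statistics on which the two agree. When the number of parameters is large, the usual statistics, such as the risk, see very little of the iterate.

Collins-Woodfin, Paquette, Paquette and Seroussi [1] treat streaming SGD on generalized linear models (GLMs) and multi-index models with general covariance. They prove that functions of certain quadratic forms of the iterate agree with those of *homogenized SGD* up to $d^{-1/2+\varepsilon}$ [1, Theorem 1.2]. One could hope to improve this by allowing all statistics. One could also replace homogenized SGD, whose noise is simplified on purpose, by a more faithful SDE. This article finds the limit of both improvements.

The obstruction is the distance traveled. Over $hd$ steps, SGD travels a distance governed by a sum of $hd$ squared gradients, with relative fluctuations $(hd)^{-1/2}$. A diffusion spreads its noise over $d$ directions, so its relative fluctuations are only $d^{-1/2}$.

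**Key contributions.** Throughout, the data are Gaussian, the learning rate is constant, and the learning curve is nondegenerate (Assumptions 1–3).

- We prove a total variation lower bound between SGD and every regular SDE, including the one with the exact gradient covariance (Theorem 1.1). The loss need not be smooth.
- For nondegenerate losses (Assumption 4), homogenized SGD matches the bound up to a constant factor per recorded iterate (Theorem 1.2).
- For the same losses, the comparison in [1] extends to all measurable statistics of finitely many iterates, in the sense of contiguity (Theorem 1.3).
- This extension fails for noiseless least squares at the stability threshold (Proposition 2.1).

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm. The *overlap* of two laws is
$$\mathrm{ov}(P,Q)=1-\mathrm{TV}(P,Q)=\inf_A\{P(A)+Q(A^c)\}.$$
It is the smallest total error of a test between them.

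**High-dimensional structure.** Fix widths $\ell,\ell^\star$ and put $p=\ell+\ell^\star$. The parameter is $X\in\mathbb R^{d\times\ell}$, the target is $X^\star\in\mathbb R^{d\times\ell^\star}$, and $W=(X,X^\star)$. A sample $(a,\epsilon)$ has loss $f(r;\epsilon)$, where $r=(x,x^\star)=W^\top a$. We fix a learning rate $\gamma$ and set $g=-\gamma\nabla_xf$, with $g=0$ where the gradient does not exist. We also fix $\kappa\ge2$ and $T>0$.

**Assumption 1 (Growth).** The function $g$ does not depend on $d$, and $|g(r,\epsilon)|\le C(1+|r|+|\epsilon|)^\alpha$ for some $C,\alpha$.

This covers the pseudo-Lipschitz losses of [1].

**Assumption 2 (Data).** The vector $a\sim N(0,K)$ is independent of $\epsilon$, a standard Gaussian vector of fixed dimension. Moreover $\|K\|_{\rm op}\le1$ and $\operatorname{tr}K\ge d/\kappa$.

**Streaming SGD.** With deterministic $X_0,X^\star$ and independent samples, the iterates are
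$$X_{k+1}=X_k+\tfrac1d\,a_k\,g(W_k^\top a_k,\epsilon_k)^\top. \tag{1}$$

**Deterministic equivalent.** Let $\mathcal C_\kappa$ be the set of symmetric $p\times p$ matrices with spectrum in $[1/\kappa,\kappa]$. Let $\mathbb E_B$ denote expectation over $r\sim N(0,B)$ and $\epsilon$. Fix a smooth cutoff $0\le\chi\le1$, compactly supported in the positive definite cone and equal to $1$ on $\mathcal C_{4\kappa}$. Put $[B]=\chi(B)B+(1-\chi(B))\mathrm{Id}$ and $J(B)=\chi(B)B^{-1}$, and define
$$H(B)=J(B)\,\mathbb E_{[B]}[rg^\top],\qquad I(B)=\mathbb E_{[B]}[gg^\top]. \tag{2}$$
These functions are smooth and constant outside a compact set. So is $I^{1/2}$, because the range of $I(B)$ does not depend on $B$.

Let $\iota=(\mathrm{Id}_\ell\ \ 0)\in\mathbb R^{\ell\times p}$. Written for powers of $K$, the ODE of [1] is
$$\dot{\mathcal M}_j=\mathcal M_{j+1}H(\mathscr B)\iota+\big(\mathcal M_{j+1}H(\mathscr B)\iota\big)^\top+\tfrac{\operatorname{tr}K^{j+2}}d\,\iota^\top I(\mathscr B)\iota,\qquad \mathscr B=\mathcal M_0, \tag{3}$$
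with $\mathcal M_j(0)=W_0^\top K^{j+1}W_0$ for $j\ge0$. It has a unique global solution in the Hilbert space with norm $|M|^2=\sum_j4^{-j}|M_j|^2$.

**Assumption 3 (Nondegenerate learning curve).** For all $d$ and all $t\le T$, we have $\mathscr B(t)\in\mathcal C_\kappa$.

This plays the role of the stopping time in [1]. It holds for some $T>0$ whenever $\mathscr B(0)\in\mathcal C_{\kappa/2}$. It excludes $X_0=0$.

**Diffusion approximations.** With $\mathscr W=(\mathscr X,X^\star)$ and a standard Brownian motion $\beta$, homogenized SGD is
$$d\mathscr X_t=K\mathscr W_t\,H(\mathscr W_t^\top K\mathscr W_t)\,dt+\sqrt{K/d}\;d\beta_t\,I(\mathscr W_t^\top K\mathscr W_t)^{1/2},\qquad \mathscr X_0=X_0. \tag{4}$$
By Lemma 3.2, the cutoff is reached before time $T$ with probability $o(1)$. Replacing the argument of $H$ and $I$ by $\mathscr B(t)$ makes the equation linear. We call its solution $\mathscr G_t$ the *Gaussian equivalent*.

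**Definition (Regular SDE).** Consider $dZ=b(t,Z)\,dt+\sigma(t,Z)\,d\beta$ on $\mathbb R^{d\times\ell}$, with $Z_0=X_0$ and continuous coefficients. It is *$\Lambda$-regular* if $b$ and $\sigma$ are $\Lambda$-Lipschitz in $Z$ for the Frobenius norm and $\|\sigma\|_{\rm op}\le\Lambda/\sqrt d$.

The coefficients may depend on $d,K,f,X_0,X^\star$ and on the times at which the process is recorded. The scale $d^{-1/2}$ is the square root of the step size. Homogenized SGD is regular. With the same cutoff, so is the stochastic modified equation [9], which uses the exact gradient covariance (Section 3.1).

**The limit of diffusion approximation.** Take the smallest affine space that contains $gg^\top$ for almost every $(r,\epsilon)$. Let $\mathcal V$ be its space of directions, and put
$$\nu=\dim\mathcal V,\qquad \omega(h)=\big(h\log\tfrac1h\big)^{\nu/2}.$$
We have $\nu\ge1$ unless $g$ is almost everywhere equal, up to sign, to one fixed vector.

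Let $n=\lfloor hd\rfloor$. Denote by $P_{h,m}$ the law of the *checkpoints* $(X_n,X_{2n},\dots,X_{mn})$, and by $Q^Z_{h,m}$ the law of $(Z_{n/d},\dots,Z_{mn/d})$.

**Theorem 1.1 (Lower bound for every regular SDE).** *Suppose Assumptions 1–3 hold. For every $\Lambda$ there are $C,h_0>0$ such that, for all fixed $h\le h_0$ and $m\le T/h$, and every sequence of $\Lambda$-regular SDEs,*
$$\limsup_{d\to\infty}\ \mathrm{ov}(P_{h,m},Q^Z_{h,m})\le\big(C\,\omega(h)\big)^m .$$

Thus, when $\nu\ge1$ and $h$ is small, a single iterate already distinguishes SGD from the SDE with small error. The matching bound needs the absence of certain algebraic identities.

**Assumption 4 (Nondegenerate loss).** The function $g$ is $C^1$ on an open set $\mathcal D$ with the following property. If $r^\top A_1g+g^\top A_2g$ is locally constant on $\mathcal D$, with $A_2$ symmetric, then $A_1=0$ and $g^\top A_2g$ is almost everywhere constant on the whole space.

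**Theorem 1.2 (Homogenized SGD attains the bound).** *Suppose Assumptions 1–4 hold. There are $c,h_0>0$ such that, for all fixed $h\le h_0$ and $m\le T/h$,*
$$\liminf_{d\to\infty}\ \mathrm{ov}(P_{h,m},Q^{\mathscr X}_{h,m})\ge\big(c\,\omega(h)\big)^m .$$

In particular, take $m$ equally spaced checkpoints on $[0,T]$, let $d\to\infty$, and then let $m\to\infty$. For any fixed, sufficiently large $\Lambda$, the best overlap achieved by a $\Lambda$-regular SDE is
$$\exp\Big(-\frac\nu2\,m\log\frac m{\log m}+O(m)\Big).$$

**Other statistics.** The argument for Theorem 1.2 also shows that no test on finitely many checkpoints has vanishing error, and gives more.

**Theorem 1.3 (All statistics).** *Suppose Assumptions 1–4 hold. Fix $0<t_1<\dots<t_m\le T$ and put $n_i=\lfloor t_id\rfloor$. Let $P,Q$ be any two of the laws of $(X_{n_i})_i$, $(\mathscr X_{n_i/d})_i$ and $(\mathscr G_{n_i/d})_i$. There are $c,C>0$, independent of $d$, such that uniformly over measurable sets $A$,*
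$$P(A)\le C\,Q(A)^c+o(1).$$

So for any measurable statistics $\varphi_d$ and any scales $s_d$, the statement $\varphi_d=O_{\mathbb P}(s_d)$ holds for all three processes or for none. The same is true of $\varphi_d=o_{\mathbb P}(s_d)$.

### 1.1 Related work

**Limit theory for SGD.** Homogenized SGD was compared with SGD on quadratic statistics for least squares in [2, 3] and for the present models in [1]. A version for diagonal linear networks appears in [4]. Ben Arous, Gheissari and Jagannath [5] obtain ODE and diffusion limits for finitely many summary statistics. Fan and Wang [6] treat coordinate averages. They show that multi-pass SGD and its diffusion approximation can have different limits, and that the difference disappears in the streaming regime.

**Comparisons of whole iterates.** Reeves [7] couples first-order methods on a Gaussian matrix to a conditionally Gaussian process, with dimension-free Euclidean error over a fixed number of iterations. Such a coupling controls Lipschitz statistics. The closest question to ours is in [8], which conjectures that finite-dimensional distributions of SGD and homogenized SGD become indistinguishable for least squares with injected privacy noise. We study plain SGD, for which Theorem 1.1 rules out such a statement in total variation. Li, Malladi and Arora [10] give a different obstruction to SDE models, at equilibrium for scale-invariant losses.

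**Methods.** Gaussian conditioning on $r$ is used in [1]. Our change of measure is a discrete analogue of the Girsanov approach to propagation of chaos [12]. Freezing coefficients on a final time interval is an idea of Fournier and Printems [11], which we iterate over dyadic scales with dimension-free costs. Lemmas 3.4 and 3.5 are versions of known results; see [14] and [13].

**Outline of the paper.** Section 2 gives examples and Section 3 collects tools. Section 4 derives the theorems from two propositions about a single block of steps. Section 5 proves those propositions.

## 2 Examples

### 2.1 Multivariate linear regression

With label noise $\eta>0$, we have $g=-\gamma(x-x^\star-\eta\epsilon)$. The pair $(r,g)$ takes every value, so an identity as in Assumption 4 forces $A_1=A_2=0$. The assumption holds and $\nu=\ell(\ell+1)/2$.

### 2.2 Multi-class logistic regression

Take $\ell+1$ classes and pin the last logit at $0$. Then $g=-\gamma(\pi(x)-\pi(x^\star))$, where $\pi$ lists the first $\ell$ softmax probabilities.

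Consider the open cone where class $j$ has the largest student logit and the pinned class has the largest teacher logit. Evaluate an identity at $sr$, divide by $s$, and let $s\to\infty$. This shows that column $j$ of $A_1$ vanishes, so $A_1=0$. The values of $g$ cover a neighborhood of $0$, so $A_2=0$. Assumption 4 holds and $\nu=\ell(\ell+1)/2$.

### 2.3 Lipschitz phase retrieval

For $f=\frac12(|x|-|x^\star|)^2$ we have $g=-\gamma(x\mp x^\star)$ on $\{\pm xx^\star>0\}$. An identity forces $A_1=\gamma A_2(1,\mp1)^\top$ for both signs, so $A_1=A_2=0$. Assumption 4 holds and $\nu=1$.

### 2.4 Piecewise linear networks

Let $f=\frac12(\phi(x)-\phi^\star(x^\star)-\eta\epsilon)^2$, with $\eta>0$ and $\phi,\phi^\star$ continuous and piecewise linear. On a piece where $\phi$ has slope $s$, we have $g=\rho s$, and $(r,\rho)$ fills an open set. An identity therefore forces $A_1s=0$ and $s^\top A_2s=0$.

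If the slopes span $\mathbb R^\ell$, Assumption 4 holds with $\nu=\dim\operatorname{span}\{ss^\top\}$. The exponent thus depends on the architecture.

| Student $\phi(x)$ | $\nu$ |
|---|---|
| $\sum_j\max(x_j,0)$ | $\ell(\ell+1)/2$ |
| $\sum_j\lvert x_j\rvert$ | $1+\ell(\ell-1)/2$ |
| $\max_jx_j$ | $\ell$ |

### 2.5 Least squares at the stability threshold

Noiseless least squares violates Assumption 4, since $\gamma(x-x^\star)g+g^2=0$. At one learning rate this identity becomes an approximate conservation law, related to the exact one for random reflections [16].

**Proposition 2.1.** *Let $\ell=\ell^\star=1$, $f=\frac12(x-x^\star)^2$ and $\gamma=2d/\operatorname{tr}K$. Under Assumptions 1–3, $\mathrm{ov}(P_{h,1},Q^{\mathscr X}_{h,1})\to0$ for every $0<h\le T$.*

*Proof.* For $E_k=X_k-X^\star$, the choice of $\gamma$ gives
$$|E_{k+1}|^2-|E_k|^2=\gamma^2d^{-2}(a_k^\top E_k)^2\big(|a_k|^2-\operatorname{tr}K\big).$$
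While $E_k^\top KE_k$ is bounded, this has conditional mean $O(d^{-2})$ and conditional variance $O(d^{-3})$. By Lemma 3.2, $|E_n|^2-|E_0|^2=O_{\mathbb P}(1/d)$.

For $E_t=\mathscr X_t-X^\star$, the drift of $|E_t|^2$ vanishes until the cutoff is reached. The martingale $\sqrt d\,(|E_t|^2-|E_0|^2)$ has quadratic variation $4\gamma^2\int_0^t(E_s^\top KE_s)^2ds$. At $t=n/d$, Lemma 3.2 puts this within $o_{\mathbb P}(1)$ of a deterministic number bounded away from $0$ and $\infty$. The martingale is therefore asymptotically a nondegenerate Gaussian. The event $\big||E|^2-|E_0|^2\big|\le d^{-3/4}$ separates the two laws. ∎

We do not settle whether Theorems 1.2 and 1.3 hold for noiseless least squares at other learning rates.

## 3 Preliminaries

Constants may depend on $g,\kappa,T,\chi$ and $\Lambda$. They do not depend on $d$, $m$ or the moment order $q$. Outside Section 4.3 they do not depend on $h$. The symbol $o(1)$ refers to $d\to\infty$ and is uniform over sets and admissible starting states. For a covariance, $\Sigma\asymp N$ means that its spectrum lies in $[cN,CN]$.

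### 3.1 Coordinates

Take $K=\operatorname{diag}(\lambda_i)$ and measure time in steps. Write
$$X=X_0+\tfrac1dK^{1/2}Y,\qquad U=K^{1/2}W=U_0+\tfrac1dKY\iota,\qquad B=U^\top U,\qquad M(U)=(U^\top K^jU)_{j\ge0}.$$
Since $X$ is a function of $Y$, it suffices to prove Theorems 1.2 and 1.3 for $Y$. Put $\mathscr B_t=\mathscr B(t/d)$, $H_t=H(\mathscr B_t)$, $I_t=I(\mathscr B_t)$ and $\Delta_t=B_t-\mathscr B_t$. Homogenized SGD becomes
$$dY_t=U_tH(B_t)\,dt+d\beta_t\,I(B_t)^{1/2}.$$

Let $V=UJ(B)$ and $\Pi=VU^\top$. These are bounded Lipschitz functions of $U$, of rank at most $p$. When $\chi(B)=1$, the matrix $\Pi$ is the orthogonal projection onto the columns of $U$.

Consider the chain
$$Y_{k+1}=Y_k+v_kg_k^\top,\qquad v_k=(\mathrm{Id}-\Pi_k)w_k+V_kr_k,\qquad g_k=g(r_k,\epsilon_k). \tag{5}$$
Given the past $\mathcal F_k$, the variables $w_k\sim N(0,\mathrm{Id}_d)$, $r_k$ and $\epsilon_k$ are independent. We use two laws.

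- Under $\mathbb P$, $r_k\sim N(0,[B_k])$. While $\chi(B_k)=1$, the vector $v_k$ is standard Gaussian and $U_k^\top v_k=r_k$, so the chain is SGD.
- Under the *decoupled* law $\tilde{\mathbb P}$, $r_k\sim N(0,\mathscr B_k)$. All the inputs are then independent.

In the original variables, the stochastic modified equation has the drift of (4) and the noise
$$\sqrt{K/d}\,\big[(\mathrm{Id}-\Pi)\,d\beta\,I^{1/2}+V\operatorname{Cov}_{[B]}(rg^\top)^{1/2}d\beta'\big].$$
The factors $UH$, $\Pi$, $V$ and both square roots are bounded and Lipschitz in $U$, and $|\sqrt{K/d}|\le1$. Hence this equation and (4) are regular.

### 3.2 Moment bounds

On a block of $N\ge3$ steps, write $\xi\lesssim a$ if, for each fixed $R$, we have $\|\xi\|_{L^q}\le C_Ra$ for $2\le q\le R\log N$. The bound $a$ may contain a factor $\sqrt q$. Such bounds can be multiplied, by Hölder's inequality. They imply $|\xi|\le Ca$ with probability at least $1-e^{-q}$.

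**Lemma 3.1.** *Let $\xi_k$ be at most $N$ martingale differences in a Hilbert space. Suppose $\mathbb E[|\xi_k|^q\mid\mathcal F_k]^{1/q}\le Cq^Ca_k$ for all $q\ge2$, where $a_k\lesssim a$ uniformly in $k$ and $a$ does not depend on $q$. Then $\max_t|\sum_{k<t}\xi_k|\lesssim a\sqrt{qN}$.*

*Proof.* Pinelis [15, Theorem 4.1] bounds the $L^q$ norm of the maximum by an absolute constant times
$$\sqrt q\,\Big\|\Big(\sum_k\mathbb E[|\xi_k|^2\mid\mathcal F_k]\Big)^{1/2}\Big\|_{L^q}+q\,\big\|\max_k|\xi_k|\big\|_{L^q}.$$
The first term is at most $Ca\sqrt{qN}$. Using moments of order $R\log N$, the second is at most $Ca(\log N)^C$. ∎

**Lemma 3.2.** *Suppose the solution of (3) started at $M(U_0)$ has $\mathscr B_t\in\mathcal C_{3\kappa}$ up to step $n\le Td$. Let $s\le t\le n$ and $t-s\le N\le n$. Under $\mathbb P$, under $\tilde{\mathbb P}$, and for homogenized SGD,*
$$|U_t-U_s|\lesssim\sqrt{N/d},\qquad \max_{u\le n}|M(U_u)-\mathcal M(u/d)|\lesssim\sqrt{q/d}.$$
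*For homogenized SGD we also have $|\Delta_t-\Delta_s|\lesssim\sqrt{qN}/d$, and all three bounds hold for real $N>0$ and $2\le q\le R\log d$.*

*Proof.* Let $S_t=\sum_{s\le k<t}w_kg_k^\top$. Lemma 3.1 gives $|S_t|\lesssim\sqrt{Nd\log N}$. Apply it again to
$$|S_t|^2=\sum_k|w_k|^2|g_k|^2+2\sum_k\langle S_k,w_kg_k^\top\rangle,$$
after subtracting the conditional means, which total $O(Nd)$. This gives $|S_t|^2\lesssim Nd$. The remaining terms $(V_kr_k-\Pi_kw_k)g_k^\top$ of $Y_t-Y_s$ have conditional $L^q$ norms at most $Cq^C$, so their sum is $\lesssim N$. The first bound follows. In particular $|U_t|\lesssim1$.

Put $\hat H_k=J(B_k)\mathbb E[r_kg_k^\top\mid\mathcal F_k]$ and $\hat I_k=\mathbb E[g_kg_k^\top\mid\mathcal F_k]$. Under either law these are bounded and within $C|\Delta_k|$ of $H_k$ and $I_k$. Uniformly in $j$, the increment of $M_j$ has conditional mean
$$\tfrac1d\Big(M_{j+1}\hat H_k\iota+(M_{j+1}\hat H_k\iota)^\top+\tfrac{\operatorname{tr}K^{j+2}}d\,\iota^\top\hat I_k\iota\Big)+O(d^{-2}).$$
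So $E_k=M(U_k)-\mathcal M(k/d)$ satisfies
$$E_{k+1}-E_k=\xi_k+O(|E_k|/d+d^{-2}),$$
where $\xi_k$ obeys Lemma 3.1 with $a_k=(1+|U_k|)/d$. Gronwall's inequality gives the second bound.

For homogenized SGD, let $F_u$ be adapted $\ell\times\ell$ matrices and $\Phi_u$ deterministic operators of bounded norm. Itô's formula for $|\cdot|^q$ and Hölder's inequality give
$$\Big\|\int\Phi_u(d\beta_u\,F_u)\Big\|_{L^q}^2\le C(d+q)\int\|F_u\|_{L^q}^2\,du. \tag{6}$$
This yields the first bound. The martingale part of $M(U_t)$ has quadratic variation at rate at most $C|U_t|^2/d^2$. The Burkholder–Davis–Gundy inequality, with constant $C\sqrt q$, then replaces Lemma 3.1 in the second bound. Integrating the equation for $E$ over $[s,t]$ gives the third. ∎

In particular, (5) under $\mathbb P$ coincides with SGD with probability $1-o(1)$.

### 3.3 Comparison and concentration

For sequences of laws, write $P\approx_\theta Q$ if, for every fixed $q\ge2$ and all sets $A$,
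$$P(A)\le e^{\theta q}Q(A)+Ce^{-q}+o(1), \tag{7}$$
and the same holds with $P$ and $Q$ exchanged. By integrating over level sets, (7) extends to functions with values in $[0,1]$.

If $P\approx_\theta Q\approx_{\theta'}Q'$, then $P\approx_{\theta+\theta'+\theta\theta'}Q'$. To see this, apply the second relation at level $(1+\theta)q$.

**Lemma 3.3.** *Let $\mu_i=N(m_i,\Sigma_i)$ with $\Sigma_1,\Sigma_2\asymp N$, in any dimension. Put*
$$D=\frac{|m_1-m_2|}{\sqrt N}+\frac{|\Sigma_1-\Sigma_2|}N,\qquad D'=\frac{\|\Sigma_1-\Sigma_2\|_{\rm op}}N .$$
*Then $\mathrm{TV}(\mu_1,\mu_2)\le CD$, and for $q\ge2$,*
$$\mu_1(A)\le e^{C(D^2+D\sqrt q+D'q)}\mu_2(A)+e^{-q}.$$

*Proof.* Under $\mu_1$, the log-likelihood ratio is $\mathrm{KL}(\mu_1\|\mu_2)+b^\top z+z^\top Fz-\operatorname{tr}F$, with $z$ standard Gaussian. Here $\mathrm{KL}\le CD^2$, $|b|+|F|\le CD$ and $\|F\|_{\rm op}\le CD'$. Apply Pinsker's inequality for the first claim, and the Gaussian and Hanson–Wright tail bounds for the second. ∎

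**Lemma 3.4.** *Let $Z$ be $\Lambda$-regular, $\varphi$ be $1$-Lipschitz and $h\le1$. Given $Z_s$, the variable $\varphi(Z_{s+h})$ deviates from its mean by more than $u$ with probability at most $2e^{-cdu^2/h}$.*

*Proof.* By synchronous coupling and Gronwall's inequality, $F(t,z)=\mathbb E[\varphi(Z_{s+h})\mid Z_t=z]$ is $C$-Lipschitz in $z$. For smooth $b,\sigma,\varphi$, Itô's formula writes the deviation as $\int\langle\nabla F,\sigma\,d\beta\rangle$. Its quadratic variation is at most $Ch/d$, which gives the tail bound. Mollification preserves the constants and gives the general case. ∎

### 3.4 A central limit theorem in total variation

Suppose Assumption 4 holds. Let $\psi=(rg^\top,gg^\top)$. It takes values in a translate of $\mathcal E=\mathbb R^{p\times\ell}\times\mathcal V$, almost everywhere and at every point of $\mathcal D$. Put $k_0=\dim\mathcal E$.

By the assumption, no nonzero element of $\mathcal E$ is orthogonal to the ranges of all derivatives of $\psi$ on $\mathcal D$. Hence there is a nonempty bounded open set $\Omega\subset\mathcal D^{k_0}$ on which the sum of $k_0$ copies of $\psi$ is a submersion.

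The assumption also makes the covariance of $\psi$ nonsingular on $\mathcal E$. Finally it gives $I\succ0$, since $e^\top g=0$ would yield an identity with $A_1\ne0$. By compactness, both statements are uniform in the covariance of $r$.

**Lemma 3.5.** *Let $\psi_k=\psi(r_k,\epsilon_k)$, $k\le N$, be independent, with $r_k$ centered Gaussian with covariance in $\mathcal C_{3\kappa}$. Then $\sum_k(\psi_k-\mathbb E\psi_k)$ is within $CN^{-c}$, in total variation, of the centered Gaussian with the same covariance.*

*Proof.* Split the indices into groups of size $k_0$. By the submersion property, the law of each group sum dominates a fixed multiple of a fixed smooth, compactly supported density. Write it as a mixture with that density as one component.

Let $\mu$ be the law of the centered sum divided by $\sqrt N$, restricted to the event that at least $cN$ groups use this component. The discarded mass is at most $Ce^{-cN}$. If $\mu_0$ is the matching Gaussian, then
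$$|\hat\mu(\theta)|\le(1+c|\theta|^2/N)^{-cN},\qquad|\hat\mu(\theta)-\hat\mu_0(\theta)|\le C|\theta|^3N^{-1/2}+Ce^{-cN}.$$
The first bound comes from the smooth components and the second from Lindeberg replacement.

Use the second for $|\theta|\le N^a$ and the first elsewhere, with $a$ small. Fourier inversion shows that the densities differ by at most $CN^{-1/4}$. Integrate this over the ball of radius $N^a$, and use Chebyshev's inequality outside it. ∎

## 4 Main argument: reduction to a single block

Call a state *good* if $B\in\mathcal C_{2\kappa}$. By Lemma 3.2, all checkpoints of SGD are good with probability $1-o(1)$.

From a good state, reset $Y=0$ and restart (3) at $M(U)$. The restarted solution stays in $\mathcal C_{3\kappa}$ for a time $h_0>0$, because $|M(U)|\le2|B|$ and the vector field has linear growth. We decrease $h_0$ as needed.

Consider a block of $n=hd+O(1)$ steps, with $h\le h_0$. Let $P^{\rm sgd}$, $P^{\rm hom}$ and $\Gamma$ be the laws of $Y_n$ for SGD, homogenized SGD and the restarted Gaussian equivalent. The next two propositions are proved in Section 5.

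**Proposition 4.1 (Lengths of SGD increments are spread out).** *Suppose Assumptions 1–3 hold and $\nu\ge1$. There are unit vectors $e_1,\dots,e_\nu\in\mathbb R^\ell$ such that the lengths $L_j=d\,|(X_n-X_0)e_j|/\sqrt n$ satisfy, from any good state and for each fixed $x\ge\log(1/h)$,*
$$\sup_{z\in\mathbb R^\nu}\mathbb P\Big(\max_j|L_j-z_j|^2\le x\Big)\le C(xh)^{\nu/2}+o(1).$$

**Proposition 4.2 (SGD is a Gaussian mixture on a block).** *Suppose Assumptions 1–4 hold. From any good state,*
$$P^{\rm hom}\approx_{C\sqrt h}\Gamma,\qquad P^{\rm sgd}\approx_{C\sqrt h}\Gamma^{\rm mix}:=\mathbb E\,\Gamma_\xi .$$
*Here $\xi$ is a centered Gaussian vector in $\mathcal V$ with covariance $\asymp1$. The laws $\Gamma$ and $\Gamma_\xi$ are Gaussian with covariance $\asymp n$, and their distance in Lemma 3.3 is $D\le C(1+|\xi|/\sqrt h)$.*

Taking $q=\log(1/h)$ gives $\mathrm{TV}(P^{\rm sgd},\Gamma^{\rm mix})\le C\sqrt h\log(1/h)+o(1)$. So on a short block, a Gaussian law with a random covariance succeeds where every regular SDE fails.

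### 4.1 Proof of Theorem 1.1

The case $\nu=0$ is trivial, so let $\nu\ge1$. Let $L_{i,j}$ be the lengths on block $i$. Let $z_{i,j}$ be their conditional means under the SDE, viewed as functions of the previous checkpoint. Set
$$\mathsf T_i=\max_j|L_{i,j}-z_{i,j}|^2,\qquad A=\Big\{\sum_{i\le m}\mathsf T_i\le\rho m\Big\},\qquad\rho=C_1\log(1/h).$$

Under the SDE, Lemma 3.4 gives $\mathbb E[e^{c\mathsf T_i}\mid\text{past}]\le2$. For $C_1$ large, Markov's inequality yields
$$Q^Z_{h,m}(A^c)\le(2e^{-c\rho})^m\le h^{\nu m}.$$

Under SGD, from a good state, Proposition 4.1 gives
$$\mathbb E[e^{-\mathsf T_i/\rho}\mid\text{past}]\le\sum_{k\ge0}e^{-k}\,\mathbb P\big(\mathsf T_i\le(k+1)\rho\mid\text{past}\big)\le C\omega(h)+o(1).$$
Therefore
$$P_{h,m}(A)\le e^m\,\mathbb E\prod_ie^{-\mathsf T_i/\rho}\le(eC\omega(h))^m+o(1).$$
Adding the two errors proves the theorem. ∎

### 4.2 Proof of Theorem 1.2

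For small fixed $\varepsilon>0$, the event $|\xi|^2\le\varepsilon h\log(1/h)$ has probability at least $c\omega(h)$. On this event, Lemma 3.3 with $q=2$ gives, for every set $A$,
$$\Gamma_\xi(A^c)\le Ch^{-\nu/4}\,\Gamma(A^c)+e^{-2}.$$
This includes the case $\nu=0$, where $\xi=0$. So either $\Gamma(A^c)\ge ch^{\nu/4}$, or $\Gamma_\xi(A)\ge\frac12$ throughout the event. In both cases
$$\Gamma^{\rm mix}(A)+\Gamma(A^c)\ge c\,\omega(h).$$

Apply Proposition 4.2 with $q=(\nu+1)\log(1/h)$. For small $h$ we have $e^{C\sqrt h\,q}\le2$, and so
$$c\,\omega(h)\le2\,\mathrm{ov}(P^{\rm sgd},P^{\rm hom})+Ch^{\nu+1}+o(1).$$
The overlap on one block is thus at least $c'\omega(h)-o(1)$ from every good state.

Couple the two Markov chains of checkpoints maximally at each step. They agree at all $m$ checkpoints with probability at least $(c'\omega(h))^m-o(1)$. ∎

### 4.3 Proof of Theorem 1.3

Constants may now depend on the checkpoint times. Add checkpoints so that all gaps are at most $h_0$. We show by induction that the three laws of the first $i$ checkpoints are pairwise related by $\approx_\theta$ for some $\theta$.

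Fix $q$, and let $G_q$ be the event that $|M(U)-\mathcal M|\le C\sqrt{q/d}$ at checkpoint $i$. By Lemma 3.2 and the induction hypothesis, for $C$ large its complement has probability at most $Ce^{-q}+o(1)$ under all three laws.

Consider the next block from a state in $G_q$. Since $|\xi|\le C\sqrt{q'}$ with probability at least $1-e^{-q'}$, Lemma 3.3 gives $\Gamma^{\rm mix}\approx_C\Gamma$.

By Gronwall's inequality, the restarted ODE stays within $C\sqrt{q/d}$ of the original one. So $\Gamma$ and the transition law of $\mathscr G$ have means, and covariances of each row, within $Cn\sqrt{q/d}$. Their rows are independent, so their distance is $D\le C\sqrt q$. They therefore satisfy (7), with $\theta=C$, at all levels $q'\ge q$. With Proposition 4.2, any two of the three transition laws satisfy (7) at level $q$, with $\theta=C$.

Let $\mu,\mu'$ be two of the laws of the past, and $\mu_y,\mu'_y$ their transition laws. For a set $A$ with sections $A_y$,
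$$\begin{aligned}\int\mu_y(A_y)\,\mu(dy)&\le\int\min\{1,e^{Cq}\mu_y'(A_y)\}\,\mu(dy)+Ce^{-q}+o(1)\\&\le e^{(C+\theta)q}\int\mu_y'(A_y)\,\mu'(dy)+Ce^{-q}+o(1).\end{aligned}$$
This completes the induction.

Finally, take any sequence of sets and a subsequence along which $Q(A)$ converges. Optimizing over $q$ in (7) gives the theorem with $c=1/(1+\theta)$. ∎

## 5 SGD and homogenized SGD on a single block

Throughout this section we start from a good state and use the restarted ODE.

### 5.1 Decoupling

**Lemma 5.1.** *The laws of the first $n$ steps of (5) satisfy $\mathbb P\approx_{C\sqrt h}\tilde{\mathbb P}$.*

*Proof.* The likelihood ratio $\mathcal L$ is the product of the density ratios of $N(0,[B_k])$ and $N(0,\mathscr B_k)$ at $r_k$. Stop at the first $k$ with $|\Delta_k|>C\sqrt{q/d}$. By Lemma 3.2, this occurs before step $n$ with probability at most $e^{-q}$.

Fix $\theta\ge1$. For large $d$, a Gaussian integral bounds the conditional $\theta$-th moment of each factor before stopping by $\exp(C\theta^2|\Delta_k|^2)$. The stopped ratio therefore has $\theta$-th moment at most $e^{C\theta^2hq}$ under $\mathbb P$. Hence
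$$\mathbb P(\log\mathcal L>C\theta hq+q/\theta)\le2e^{-q}.$$
Take $\theta=h^{-1/2}$. The argument is symmetric in the two laws. ∎

This step is what allows discontinuous $g$. Under $\tilde{\mathbb P}$, the $g_k$ no longer depend on the iterates.

### 5.2 Doob decomposition for SGD

Let $\mathsf A_t$ be the affine flow of $\dot y=U(y)H_t$ from time $t$ to time $n$, and let $\Phi_t$ be its linear part. The operator $\Phi_t$ multiplies row $i$ on the right by a matrix
$$\Phi_{t,i}=\mathrm{Id}+O((n-t)/d).$$
Put $\hat Y_t=\mathsf A_t(Y_t)$, so that $\hat Y_n=Y_n$.

For the rest of the paper, $s=n-N$ and $\tau=N/d$. For $s<t\le n$, with sums over $s\le k<t$, define
$$\tilde G=\sum_k\Phi_{k+1}(w_kg_k^\top),\qquad(\tilde\zeta,\tilde\eta)=\sum_k\big(r_kg_k^\top-\mathbb E[r_kg_k^\top],\ g_kg_k^\top-I_k\big).$$
Given all the $(r_k,\epsilon_k)$, the rows of $\tilde G$ are independent centered Gaussians under $\tilde{\mathbb P}$. Their covariances are $\tilde\Sigma_i=\sum_k\Phi_{k+1,i}^\top g_kg_k^\top\Phi_{k+1,i}$.

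**Lemma 5.2.** *Under $\tilde{\mathbb P}$,*
$$\big|\hat Y_t-\hat Y_s-(\mathrm{Id}-\Pi_s)\tilde G-V_s\tilde\zeta\big|\lesssim\sqrt{q\tau N}. \tag{8}$$

*Proof.* One unit of the flow maps $y$ to $y+U(y)H_k+O(|U(y)|/d)$. Hence
$$\hat Y_{k+1}-\hat Y_k=\Phi_{k+1}(v_kg_k^\top-U_kH_k)+O(|U_k|/d).$$
Substituting (5), the difference in (8) is the sum over $k$ of
$$\begin{aligned}&(\Pi_s\Phi_{k+1}-\Phi_{k+1}\Pi_k)(w_kg_k^\top)+(\Phi_{k+1}V_k-V_s)\big(r_kg_k^\top-\mathbb E[r_kg_k^\top]\big)\\&\qquad+\Phi_{k+1}\big(U_k(J(B_k)-J(\mathscr B_k))\,\mathbb E[r_kg_k^\top]\big)+O(|U_k|/d).\end{aligned}$$

The first two terms are martingale differences. Their operators have bounded rank, and norm at most $C(\tau+|U_k-U_s|)\lesssim\sqrt\tau$. By Lemma 3.1 their sum is $\lesssim\sqrt{q\tau N}$. By Lemma 3.2, the remaining sum is $\lesssim N\sqrt{q/d}=\sqrt{q\tau N}$. ∎

### 5.3 Proof of Proposition 4.1

The matrices $ee^\top$ span the symmetric matrices. We may therefore choose $e_1,\dots,e_\nu$ so that the functionals $S\mapsto e_j^\top Se_j$ form a basis of the dual of $\mathcal V$. The vector $((e_j^\top g)^2)_j$ then has covariance $\asymp1$, uniformly over $\mathcal C_{3\kappa}$.

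Work under $\tilde{\mathbb P}$, with $s=0$, $t=n$ and $q=\nu\log(1/h)$. Lemmas 3.1 and 5.2 give
$$|Y_n-\hat Y_0-\tilde G|\lesssim\sqrt{qn}.$$
Recall that $L_j=|K^{1/2}Y_ne_j|/\sqrt n$.

Given the $(r_k,\epsilon_k)$, the vector $K^{1/2}(\hat Y_0+\tilde G)e_j/\sqrt n$ is Gaussian with independent coordinates. With probability $1-o(1)$, their variances are at most $C$. Let $\bar L_j^2$ be its conditional mean squared norm. Gaussian concentration gives
$$\max_j|L_j-\bar L_j|\le C\sqrt q$$
with probability at least $1-Ce^{-q}-o(1)$.

Explicitly,
$$\bar L_j^2=\frac{|K^{1/2}\hat Y_0e_j|^2}n+\frac{\operatorname{tr}K}n\sum_{k<n}g_k^\top F_{k,j}\,g_k,\qquad F_{k,j}=\frac{\sum_i\lambda_i\Phi_{k+1,i}e_je_j^\top\Phi_{k+1,i}^\top}{\operatorname{tr}K}.$$
The matrices $F_{k,j}=e_je_j^\top+O(h)$ are deterministic. For small $h$, the vector $(\bar L_j^2)_j$ is therefore a sum of independent terms with total covariance $\asymp d/h$. By the Lyapunov central limit theorem, it lies in any given box of side $u\sqrt d$ with probability at most $C(u\sqrt h)^\nu+o(1)$.

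Since $|\hat Y_0|\le Cn$, we have $\bar L_j\le C\sqrt d$ with probability $1-o(1)$. Also $q\le\nu x$. Outside the exceptional events, the condition $\max_j|L_j-z_j|^2\le x$ thus confines $(\bar L_j^2)_j$ to a deterministic box of side $C\sqrt{xd}$. Its $\tilde{\mathbb P}$-probability is at most $C(xh)^{\nu/2}+Ch^\nu+o(1)$. Lemma 5.1, at the same $q$, transfers this bound to $\mathbb P$. ∎

### 5.4 The dyadic scheme

From now on Assumption 4 holds. To study a terminal law $P$, we construct laws $P^{(N)}$ that follow the true dynamics up to step $n-N$ and a simpler model afterwards. We verify two properties.

**Halving.** For $N'=\lfloor N/2\rfloor$, all $q\ge2$ and all sets $A$,
$$P^{(N)}(A)\le e^{C\sqrt\tau\,q}\big(P^{(N')}(A)+CN^{-c}\big)+Ce^{-q}, \tag{9}$$
and the same holds with the laws exchanged. It suffices to check this for large $N$ and $q\le\log N$, since the case $q=\log N$ implies the rest.

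**Termination.**
$$\lim_{L\to\infty}\ \limsup_{d\to\infty}\ \max_{L\le N\le2L}\mathrm{TV}(P^{(N)},P)=0. \tag{10}$$

**Lemma 5.3.** *Properties (9) and (10) imply $P^{(n)}\approx_{C\sqrt h}P$.*

*Proof.* Let $N_j=\lfloor n2^{-j}\rfloor$, and let $j_*$ be the last index with $N_{j_*}\ge L$. Apply (9) to $N_j$ at level $q+j$. Since $\sum_j\sqrt{h2^{-j}}\,(q+j)\le C\sqrt h\,q$, we obtain
$$P^{(n)}(A)\le e^{C\sqrt h\,q}\big(P^{(N_{j_*})}(A)+Ce^{-q}+CL^{-c}\big),$$
and likewise in reverse. Let $d\to\infty$ and then $L\to\infty$. Once $C\sqrt h\le\frac12$, replacing $q$ by $2q$ gives (7). ∎

### 5.5 Proof of Proposition 4.2 for homogenized SGD

Put
$$\mathcal N_{s,t}(\Delta)=\int_s^t\Phi_u\big(d\beta_u\,I(\mathscr B_u+\Delta)^{1/2}\big),$$
and let $P^{(N)}$ be the law of $\hat Y_s+\mathcal N_{s,n}(\Delta_s)$. Since $\Delta_0=0$, we have $P^{(n)}=\Gamma$.

Let $N$ be real, $N/3\le N'\le N/2$ and $t=n-N'$. The difference $\hat Y_t-\hat Y_s-\mathcal N_{s,t}(\Delta_s)$ equals
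$$\int_s^t\Phi_u\big(U_u(H(B_u)-H_u)\big)\,du+\int_s^t\Phi_u\Big(d\beta_u\big[I(\mathscr B_u+\Delta_u)^{1/2}-I(\mathscr B_u+\Delta_s)^{1/2}\big]\Big).$$
By Lemma 3.2 and (6), both integrals are $\lesssim\sqrt{q\tau N}$.

Given $\mathcal F_t$, the variables defining $P^{(N)}$ and $P^{(N')}$ are Gaussian, with independent rows and covariance $\asymp N$. Their means differ by the quantity just bounded. Their row covariances differ by at most $CN|\Delta_t-\Delta_s|$. Thus $D\lesssim\sqrt{q\tau}$ and $D'\lesssim\sqrt\tau$, and Lemma 3.3 gives (9).

With $q=2$, the same estimates give $\mathrm{TV}(P^{(N)},P^{(N/2)})\le C\sqrt{N/d}$ for every real $N>0$. For fixed $d$, the laws $P^{(N)}$ converge weakly to $P^{\rm hom}$ as $N\to0$. Summing over halvings gives $\mathrm{TV}(P^{(N)},P^{\rm hom})\le C\sqrt{N/d}$, which implies (10). Lemma 5.3 finishes the proof. ∎

### 5.6 Proof of Proposition 4.2 for SGD

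By Lemma 5.1, we may take $P$ to be the law of $Y_n$ under $\tilde{\mathbb P}$.

**The model.** For an interval $[s,t)$, let $(\zeta,\eta)$ be a centered Gaussian vector in $\mathcal E$ with the covariance of $(\tilde\zeta,\tilde\eta)$. Put $\Sigma_i=\mathbb E\tilde\Sigma_i$. Both covariances are $\asymp t-s$.

Let $\eta'=\eta\,\mathbf 1\{|\eta|\le c(t-s)\}$, with $c$ so small that $\Sigma_i+\eta'\asymp t-s$. Let $G$ have rows $z_i(\Sigma_i+\eta')^{1/2}$, where $z$ is an independent standard Gaussian $d\times\ell$ matrix. Define
$$\mathcal N_{s,t}(U)=(\mathrm{Id}-\Pi(U))\,G+V(U)\,\zeta .$$
Let $P^{(N)}$ be the law of $\hat Y_s+\mathcal N_{s,n}(U_s)$, with the model variables independent of the chain.

Given $\eta$, the variable $\mathcal N_{s,t}(U)$ is Gaussian. Its mean is $V\,\mathbb E[\zeta\mid\eta]=O(|\eta|)$, and its covariance is
$$(\mathrm{Id}-\Pi)\operatorname{Cov}(G\mid\eta)(\mathrm{Id}-\Pi)+V\operatorname{Cov}(\zeta\mid\eta)V^\top. \tag{11}$$
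When $\chi(B)=1$, the two terms act on complementary subspaces and $V^\top V=B^{-1}$. Hence (11) is $\asymp t-s$.

Take $N=n$ and $\xi=\eta/\sqrt n$. Let $\Gamma_\xi$ be the conditional law, so that $P^{(n)}=\Gamma^{\rm mix}$. The matrix (11) differs from $\operatorname{Cov}(G\mid\eta)$ by a matrix of bounded rank and norm $O(n)$. Each of the $d$ row covariances of $G$ is within $|\eta|+O(1)$ of that of $\Gamma$, and $\Gamma$ has mean $\hat Y_0$. So $D\le C(1+|\xi|/\sqrt h)$, as claimed. It remains to prove (9) and (10).

**Halving.** Let $t=n-N'$. Up to a total variation error $Ce^{-cN}$ from the truncation, $\mathcal N_{s,n}(U)$ is the sum of independent variables $\mathcal N_{s,t}(U)$ and $\mathcal N_{t,n}(U)$.

We couple the first summand to the chain. Write the rows of $\tilde G$ as $z_i\tilde\Sigma_i^{1/2}$, with $z$ standard Gaussian and independent of $\mathcal F_s$ and of all $(r_k,\epsilon_k)$. By Lemma 3.5, we can construct $(\zeta,\eta)$ from $(\tilde\zeta,\tilde\eta)$ and fresh randomness so that
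$$(\zeta,\eta')=(\tilde\zeta,\tilde\eta)\quad\text{with probability at least }1-CN^{-c}.$$
Build $G$ from the same $z$. The pair $(G,\zeta)$ then has the model law and is independent of $\mathcal F_s$.

On the event of agreement, the inequality $|S^{1/2}-S'^{1/2}|\le|S-S'|/\lambda_{\min}(S')^{1/2}$ gives
$$|G-\tilde G|^2\le\frac CN\sum_i|z_i|^2\,|\tilde\Sigma_i-\Sigma_i-\tilde\eta|^2 .$$
Given $z$, the family $\big(|z_i|(\tilde\Sigma_i-\Sigma_i-\tilde\eta)\big)_i$ is a sum over $k$ of independent centered terms. Each has norm at most $C\tau|z|(1+|g_k|^2)$, and $|z|\lesssim\sqrt d$. By Lemma 3.1, the square root of the right side is $\lesssim\tau\sqrt{qd}=\sqrt{q\tau N}$.

Combine this with Lemmas 3.2 and 5.2. Outside an event of probability $Ce^{-q}+CN^{-c}$, we have $\chi(B_s)=\chi(B_t)=1$ and
$$|\hat Y_t-\hat Y_s-\mathcal N_{s,t}(U_s)|\le C\sqrt{q\tau N},\qquad|U_t-U_s|\le C\sqrt\tau,\qquad|\eta_{t,n}|\le C\sqrt{qN},$$
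where $\eta_{t,n}$ is the variable $\eta$ of the second interval.

Condition on $\mathcal F_t$, the model variables of $[s,t)$, and $\eta_{t,n}$. The variables
$$\hat Y_s+\mathcal N_{s,t}(U_s)+\mathcal N_{t,n}(U_s)\qquad\text{and}\qquad\hat Y_t+\mathcal N_{t,n}(U_t)$$
are then Gaussian with covariance $\asymp N$. Since $\Pi$ and $V$ are Lipschitz, (11) gives $D\le C\sqrt{q\tau}$ and $D'\le C\sqrt\tau$. Applying Lemma 3.3 and averaging proves (9).

**Termination.** Fix $N$ and let $d\to\infty$. Condition on $\mathcal F_s$, assuming as we may that $|\Delta_s|\le d^{-1/4}$. Write $U,V,\Pi$ for the values at step $s$, and renumber the remaining steps $1,\dots,N$. Note that $|U_k-U|\to0$ in probability.

Put $\mathsf x_k=(r_k,\epsilon_k)$. Passing to a subsequence, we may assume that the law of $\mathsf x=(\mathsf x_k)_k$ converges in total variation.

*Step 1: the components orthogonal to $U$.* Write $v_k=u_k+V\bar r_k$, where $u_k=(\mathrm{Id}-\Pi)v_k$ and $\bar r_k=U^\top v_k$. Given the past and $\mathsf x_k$, the vector $u_k$ is Gaussian on the range of $\mathrm{Id}-\Pi$. Its mean is $o_{\mathbb P}(1)$, and its covariance is within $o_{\mathbb P}(1)$ of the identity in Frobenius norm.

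By Lemma 3.3, the law of $(\mathsf x,u)$ is within $o(1)$ of the product law in which the columns of $u=(u_1,\dots,u_N)$ are independent standard Gaussians on this range.

*Step 2: the components along $U$.* With probability $1-o(1)$ we have $r_k=U_k^\top v_k$, that is,
$$r_k=\bar r_k+\sum_{j<k}\frac{v_j^\top Kv_k}d\,\iota^\top g_j .$$
Define the $(p+N)\times(p+N)$ matrix
$$\Theta(u)=\tfrac1d(V,u)^\top K(V,u)-\tfrac{\operatorname{tr}K}d\,(0\oplus\mathrm{Id}_N).$$
It tends to $0$ in probability. For $j\ne k$, we have $v_j^\top Kv_k/d=(\bar r_j,\mathbf e_j)^\top\Theta\,(\bar r_k,\mathbf e_k)$, where $\mathbf e_j$ are the coordinate vectors of $\mathbb R^N$.

Solving successively expresses $\bar r_k$ as a rational function of $(r_j,g_j)_j$ and $\Theta$. This function does not depend on $d$. At $\Theta=0$ its denominator is $1$ and $\bar r_k=r_k$. If $\mathbf g$ has rows $g_k^\top$, then
$$Y_n-Y_s=V\sum_k\bar r_kg_k^\top+u\,\mathbf g. \tag{12}$$
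This is now a function of $(\mathsf x,u)$, so we may evaluate it under the product law.

*Step 3: removing $\Theta$.* Let $S=\mathbf g^\top\mathbf g$, and let $\Xi$ be an independent Gaussian $N\times(N-\ell)$ matrix. When $S\succ0$, Gram–Schmidt applied to $(\mathbf g,\Xi)$ almost surely gives an orthogonal $O$ with
$$\mathbf g=O\binom{\mathrm{chol}(S)}0,$$
where $\mathrm{chol}(S)$ is the upper triangular Cholesky factor. Otherwise set $O=\mathrm{Id}$.

The matrix $u'=uO$ has the law of $u$ and is independent of $(\mathsf x,\Xi)$. With $\Theta'=\Theta(u')$, we have $\Theta(u)=(\mathrm{Id}\oplus O)\Theta'(\mathrm{Id}\oplus O)^\top$. Given $u'$, on the event $S\succ0$, the increment (12) is therefore a fixed function of
$$F_{\Theta'}(\mathsf x,\Xi)=\Big(\sum_k\bar r_kg_k^\top,\ S\Big).$$
Note that $F_0=\sum_k\psi(\mathsf x_k)$, and that all $F_{\Theta'}$ take values in the same translate of $\mathcal E$.

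Split the steps into groups of size $k_0$. Outside an event of probability $\rho_N$, where $\rho_N\to0$ as $N\to\infty$, we have $S\succ0$ and some group lies in $\Omega$. Condition on the index of the first such group, on the other $\mathsf x_k$, and on $\Xi$. The remaining variable has a density on $\Omega$. On the open subset where $\det(\mathbf g,\Xi)\ne0$, the map $F_0$ is a submersion, and $F_{\Theta'}\to F_0$ locally in $C^1$ as $\Theta'\to0$.

Under these conditions the image measures converge in total variation. Indeed, approximation and a partition of unity reduce the claim to a continuous density with small support. There, add coordinates that complete $F_0$ to a diffeomorphism, add the same coordinates to $F_{\Theta'}$, and use the change of variables formula.

By dominated convergence, replacing $\Theta'$ by $0$ costs at most $C\rho_N+o(1)$ in total variation.

*Step 4: passing to the model.* We are left with $V\sum_kr_kg_k^\top+u\,\mathbf g$. Given $\mathsf x$, the last term has the law of $(\mathrm{Id}-\Pi)zS^{1/2}$. By Lemma 3.5, at cost $CN^{-c}$ we may replace $\sum_k\psi(\mathsf x_k)$ by its mean plus $(\zeta,\eta')$.

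Now condition on $\eta$ and compare with $\hat Y_s-Y_s+\mathcal N_{s,n}(U)$. Both laws are Gaussian with covariance $\asymp N$. Their means differ by
$$\Big|\hat Y_s-Y_s-V\sum_k\mathbb E[r_kg_k^\top]\Big|=O(Nd^{-1/4}+N^2/d).$$
Since $\Sigma_i=\sum_kI_k+O(N^2/d)$, their covariances differ by $O(N^2/\sqrt d)$ in Frobenius norm. By Lemma 3.3, their total variation distance is $o(1)$.

Altogether, $\limsup_d\mathrm{TV}(P^{(N)},P)\le C\rho_N+CN^{-c}$. This proves (10), and Lemma 5.3 completes the proof of Proposition 4.2. ∎
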